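# Leaky Tail Barriers in Risk-Averse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient for the Conditional Value at Risk (CVaR-PG) learns only from the worst $\alpha$-fraction of each batch. Greenberg et al. (2022) proved that it stalls when the lowest $\beta>\alpha$ of the return distribution is exactly flat: with batch size $N$, learning resumes within $n$ steps with probability at most $ne^{-2N(\beta-\alpha)^2}$. For a softmax policy, one possible outcome below the flat part voids this guarantee. We show that such a leak can make the barrier much stronger. For log-linear policies in finite MDPs, a max-margin problem over the losing trajectories defines an exponent $\kappa$. Near a barrier with positive margins, the escape probability is at most $n^{1-\kappa+o(1)}e^{-NI}$ plus an exponentially small term independent of $n$, where $I=\mathrm{KL}(\alpha\|\beta)$. Escape thus takes at least $e^{NI/(1-\kappa)-o(N)}$ steps, and we prove that this exponent is attained for every $\kappa\in(0,1)$. If the barrier strategy has a deterministic return, then with high probability the blindness lasts forever.

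## 1 Introduction

Risk-averse reinforcement learning (RL) often maximizes $\mathrm{CVaR}_\alpha$, the average of the lowest $\alpha$-fraction of the return distribution. The standard CVaR-PG algorithm (Tamar et al., 2015) samples $N$ episodes and penalizes those below the empirical $\alpha$-quantile.

Greenberg et al. (2022) identified a failure of this rule, which they named *blindness to success*. Suppose that the smallest return of a policy is $q$, and that it has probability $\beta>\alpha$ (a *tail barrier*). The empirical quantile then typically equals $q$, and the gradient is zero. Their Theorem 1 states that

$$\mathbb P(\text{the empirical quantile exceeds } q \text{ within } n \text{ steps})\le ne^{-2N(\beta-\alpha)^2}.\tag{1}$$

The proof needs the policy to stay frozen, so no return may fall below $q$. A softmax policy, however, gives positive probability to every feasible trajectory. For such policies, (1) applies only when $q$ is the worst return of the whole environment. This fails even in their motivating Guarded Maze, where a guard can impose an arbitrarily large cost. We call a barrier *leaky* if returns below $q$ are possible. At a leaky barrier the policy keeps moving, and one might expect it to drift out.

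**An illustrative example – three routes:** An agent can *stay* (return $1/2$), take a *safe* route (return $1$), or take a *risky* route (return $0$ with probability $1\%$, otherwise $1$). Let $\alpha=0.05$, and start a tabular softmax policy at the probabilities $(0.5,\,0.45,\,0.05)$. Without the risky route, the blindness ends almost surely. With it, Corollary 1 shows that with probability $1-e^{-\Omega(N)}$ the blindness never ends, and the probability of the safe route tends to zero.

The reason is that a penalty on a bad episode moves probability mostly to the action that is already most likely. The penalties become rare, but their sum diverges. In the meantime, CVaR-PG forgets the strategies that it would need in order to escape.

**Contribution:** Let $I(\beta)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}$, with $I(1)=\infty$. Note that $I(\beta)>2(\beta-\alpha)^2$.

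1. We extend (1) to leaky barriers, first for any policy class with bounded scores, and then over much longer horizons for tabular policies (Section 3.1).
2. Our main theorem concerns *self-reinforcing* barriers. It reduces the factor $n$ in the escape probability to $n^{1-\kappa+o(1)}$. For $\beta=1$ it bounds the event in (1) uniformly in $n$ (Section 3.2).
3. We show that the resulting escape exponent $I(\beta)/(1-\kappa)$ is optimal. We also show that a negative margin can reduce the escape time to a constant (Section 3.3).

### 1.1 Related Work

Later work treats blindness to success mainly as an obstacle for algorithm design. Proposed remedies include mixture policies (Luo et al., 2024), return capping (Mead et al., 2025) and quantile gradients (Luo and Delage, 2026). A CVaR plateau was observed earlier by Huang et al. (2021). To our knowledge, (1) is the best existing bound on the duration of the blindness. Replacing its Hoeffding exponent by the Chernoff exponent $I(\beta)$ is routine, and we regard that as the baseline to beat.

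Two ideas behind our analysis are known. Ren and Sutherland (2025) describe the *squeezing effect*, in which negative softmax gradients favor the most likely output. Soudry et al. (2018) prove that gradient descent on separable data follows $w\log t$, where $w$ is the max-margin vector, and Nacson et al. (2019) extend this to SGD. We adopt their device of tracking the residual $\theta_t-w\log t$.

In RL, He et al. (2026) prove max-margin limits and permanent loss of prompts for sampled updates with binary rewards, where the loss comes from interference between prompts. Li et al. (2021) prove exponential lower bounds for risk-neutral softmax PG with exact gradients. Neither work involves an empirical quantile. Here, the escape time comes from a competition between max-margin drift and large deviations of that quantile.

## 2 Problem Formulation

Consider an episodic MDP with horizon $H$ and returns $R\in[0,1]$. Fix $\alpha\in(0,1)$ and any constant step size $\eta>0$, and let $k=\lceil\alpha N\rceil$. At step $m\ge0$, CVaR-PG draws $N$ independent trajectories $\tau_{m,i}$ from $\pi_{\theta_m}$, with returns $R_{m,i}$. It takes the $k$-th smallest return $\hat q_m$ and updates

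$$\theta_{m+1}=\theta_m+\sum_{i=1}^N\omega_{m,i}\,g_{\theta_m}(\tau_{m,i}),\qquad \omega_{m,i}=\frac{\eta\,(\hat q_m-R_{m,i})^+}{\alpha N},\tag{2}$$

where $g_\theta(\tau)=-\sum_h\nabla_\theta\log\pi_\theta(a_h|s_h)$. This is the update analyzed by Greenberg et al. At most $k-1$ of the weights are nonzero, so $\sum_i\omega_{m,i}\le\eta$.

For a barrier value $q$, define

$$T_{\rm see}=\inf\{m:\hat q_m>q\},\qquad T_{\rm esc}=\inf\{m:P_{\theta_m}(R\le q)<\alpha\}.$$

The event in (1) is $\{T_{\rm see}<n\}$. Before $T_{\rm esc}$, both the $\alpha$-quantile and the CVaR of the policy are at most $q$. At an exact barrier the policy does not move before $T_{\rm see}$, so (1) also bounds $\mathbb P(T_{\rm esc}\le n)$.

**Softmax policies:** Except in Proposition 1, the states and actions are finite, and $\pi_\theta(a|s)\propto e^{\langle\theta,\phi(s,a)\rangle}$. The reward distributions need not be discrete.

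**Definition 1 (Barrier policy).** A deterministic policy $\pi^\circ$ is a *$\beta$-barrier policy at $q$* if $P_{\pi^\circ}(R<q)=0$ and $P_{\pi^\circ}(R=q)=\beta>\alpha$.

Fix such a policy and write $I=I(\beta)$. A state is *visited* if $\pi^\circ$ reaches it with positive probability. A *deviation* is a pair $(s,a)$ with $a\ne\pi^\circ(s)$. Define

$$u(s,a)=\phi(s,\pi^\circ(s))-\phi(s,a),\qquad \varepsilon_\theta(s)=\sum_{a\neq\pi^\circ(s)}e^{-\langle\theta,u(s,a)\rangle},\qquad\varepsilon(\theta)=\max_s\varepsilon_\theta(s).$$

Thus $\varepsilon_\theta(s)$ is the odds of deviating at $s$. We assume that the class can approximate $\pi^\circ$, that is, some $\theta^\circ$ satisfies $\langle\theta^\circ,u(s,a)\rangle\ge1$ for all deviations. The features are *acute* if all inner products among the vectors $u(s,a)$ are nonnegative. Tabular features are acute.

A *path* $p$ is a feasible state-action sequence, and we set $v(p)=\sum_hu(s_h,a_h)$. The law of $R$ given $p$ does not depend on $\theta$. A path is *losing* if $P(R<q\mid p)>0$. Every losing path contains a deviation.

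Constants $c,C>0$ may change from line to line. They may depend on the MDP, the features, $\alpha$, $\eta$ and the parameter $K$ below, but never on $N$ or $n$. Dependence on $\theta_0$ is stated where it occurs.

## 3 Persistence of Blindness to Success

Section 3.1 shows that a small leak does not immediately remove a barrier. Section 3.2 gives a condition under which the leak strengthens it. Section 3.3 shows that the resulting bound is sharp.

### 3.1 Leaky Barriers

We begin with arbitrary MDPs and differentiable policy classes.

**Proposition 1 (Small leaks).** Let $P_{\theta_0}(R\le q)=\beta>\alpha$ and $P_{\theta_0}(R<q)=\delta$.

(a) If $\delta=0$, then $\mathbb P(T_{\rm see}<n)=1-\mathbb P(\mathrm{Bin}(N,\beta)\ge k)^n\le ne^{-NI(\beta)}$.

(b) Suppose that $\|g_\theta\|\le G$ everywhere. Let $\beta'\in(\alpha,\beta)$ and $b=\alpha\log(\beta/\beta')/(\eta G^2)$. Then

$$\mathbb P(T_{\rm see}<n)\le ne^{-NI(\beta')}+\Big(\frac{e\beta n\delta}{\beta' b}\Big)^{bN}.$$

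The proof is in Appendix A. Part (a) implies (1), and is the exact answer under the original hypothesis. Part (b) covers about $1/\delta$ steps. Acute features allow exponentially longer horizons.

**Proposition 2 (Acute features).** Suppose that the features are acute, and let $0<K<I$. There are $c_1,C>0$ such that, for all $N,n\ge1$,

$$\varepsilon(\theta_0)\,(1+\|\theta_0\|+\log n)\le c_1\quad\Longrightarrow\quad\mathbb P(T_{\rm see}<n)\le Cne^{-NK}.$$

The proof is in Appendix C. The result applies to every barrier policy of every finite MDP with tabular features.

### 3.2 Self-Reinforcing Barriers

Near $\pi^\circ$, a penalty on a losing path $p$ moves $\theta$ approximately along $v(p)$. This suggests the max-margin vector

$$w=\arg\min\big\{\|w'\|^2:\ \langle w',v(p)\rangle\ge1\ \text{ for all losing } p\big\}.\tag{3}$$

The problem is feasible, since $\theta^\circ$ satisfies the constraints. A losing path is *tight* if $\langle w,v(p)\rangle=1$. By the KKT conditions, $w=\sum_{p\text{ tight}}\mu_pv(p)$ for some $\mu_p\ge0$.

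**Definition 2 (Self-reinforcing barrier).** The *margin* of $\pi^\circ$ is

$$\kappa=\min\{\langle w,u(s,a)\rangle:\ s\text{ visited},\ a\ne\pi^\circ(s)\}.$$

The barrier is *self-reinforcing* if a losing path exists, and $\langle w,u(s,a)\rangle>0$ for every deviation at a state that is visited or lies on a tight path.

For a self-reinforcing barrier, $0<\kappa\le1$. Indeed, the positive terms $\langle w,u\rangle$ along a tight path sum to $1$, and its first deviation occurs at a visited state. The deviations in Definition 2 may be strictly better than $\pi^\circ$, and need never be penalized.

**Theorem 1 (Self-reinforcing blindness).** Let $\pi^\circ$ be a self-reinforcing $\beta$-barrier policy, and let $0<K<I$. There are $\rho,L_0,c_0>0$ with the following property. Suppose that either

- **(I)** $\|\theta_0-Lw\|\le\rho L$ for some $L\ge L_0$, or
- **(II)** the features are acute and $\varepsilon(\theta_0)(1+\|\theta_0\|)\le c_0$.

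Then, for all $N,n\ge1$,

$$\mathbb P(T_{\rm esc}\le n)\ \le\ Ce^{-NK}+C\,n^{1-\kappa}e^{C\sqrt{\log n}}\,e^{-NI}.\tag{4}$$

If $\beta=1$, then with probability at least $1-Ce^{-NK}$,

$$T_{\rm see}=T_{\rm esc}=\infty\qquad\text{and}\qquad P_{\theta_m}(R>q)\le Cm^{-\kappa}e^{C\sqrt{\log m}}\quad\text{for all }m\ge1.$$

The constant $C$ depends on $\theta_0$ only through an upper bound on its norm.

*Proof sketch (full proof in Appendix D).* While $\hat q_m=q$, an exponential supermartingale keeps $\theta_m$ within $O(\sqrt{\log m})$ of $w\log m$. Deviations therefore have probability at most $m^{-\kappa+o(1)}$. Batches with $\hat q_m\ne q$ occur at a rate of about $e^{-NI}$. They contain few deviations, so their expected effect on $\theta_m$ is only $m^{-\kappa+o(1)}e^{-NI}$. Escape requires these effects to add up to a constant. ∎

The first term of (4) is independent of $n$, and $K$ may be chosen larger than $2(\beta-\alpha)^2$. For $\beta<1$ and $\kappa<1$, the theorem gives $T_{\rm esc}\ge e^{NI/(1-\kappa)-o(N)}$ with probability tending to one. For $\kappa=1$, the escape time is superexponential in $N$.

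**Tabular MDPs:** Suppose that every state with a choice of actions is visited. Suppose also that each such state has $M\ge1$ actions, each of which is the sole deviation of some losing path. Write $w=\sum d_{s,a}u(s,a)$ over deviations, with $d_{s,a}\ge0$, and put $d_s=\sum_ad_{s,a}$. Then $\langle w,u(s,a)\rangle=d_s+d_{s,a}$. Summing the $M$ constraints at $s$ gives $(M+1)d_s\ge M$.

Hence the barrier is self-reinforcing with $\kappa\ge M/(M+1)$, and the escape exponent is at least $(M+1)I$. For $\alpha=0.05$ and $\beta=0.25$, the exponent is $0.08$ in (1) and $0.144$ in the Chernoff refinement. Theorem 1 gives $0.144\,(M+1)$.

In one-step problems, the initial policy need not be close to $\pi^\circ$.

**Corollary 1 (Bandits).** Consider a tabular softmax bandit in which arm $0$ is a $\beta$-barrier policy at $q$. Suppose that $M\ge1$ arms satisfy $0<P(R<q)<\alpha$, and that the remaining arms never return less than $q$. Suppose that arm $0$ is initially the unique most likely arm, and $\beta\pi_{\theta_0}(0)>\alpha$. Then, with constants depending on $\theta_0$,

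$$\mathbb P(T_{\rm esc}\le n)\le Ce^{-cN}+Cn^{1/(M+1)}e^{C\sqrt{\log n}}e^{-NI}.$$

If $\beta=1$, then with probability at least $1-Ce^{-cN}$ we have $T_{\rm see}=\infty$ and $P_{\theta_m}(R>q)\to0$.

### 3.3 Tightness

Let $\beta\in(\alpha,1)$ and $q=1/2$, and consider three arms:

- Arm $0$ returns $1/2$ with probability $\beta$, and $1$ otherwise.
- Arm $1$ returns $0$ with probability $\beta$, and $1$ otherwise.
- Arm $2$ always returns $1$.

Their features are $0,-u_1,-u_2$, where $u_1,u_2\in\mathbb R^2$ are unit vectors with $\langle u_1,u_2\rangle=\kappa\in(-1,1)$. For the barrier arm $0$ we have $w=u_1$, so its margin is $\kappa$. The case $\kappa=1/2$ is the tabular softmax, up to a factor of $2$ in $\eta$.

**Theorem 2 (Exact escape exponent).** In this bandit, let $\langle\theta_0,u_1\rangle=2L$ and $\langle\theta_0,u_2\rangle=L$, for any sufficiently large constant $L$.

(a) If $0<\kappa<1$, then $\frac1N\log T_{\rm esc}\to\frac{I}{1-\kappa}$ in probability as $N\to\infty$.

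(b) If $-1<\kappa<0$, then $\mathbb E\,T_{\rm esc}$ stays bounded as $N\to\infty$.

*Proof sketch (full proof in Appendix E).* The component of $\theta$ orthogonal to $u_1$ moves monotonically in favor of arm $2$. For $\kappa>0$, its expected speed during the first $n$ steps is at least $n^{-\kappa}e^{-NI-o(N)}$, and a displacement of order $N$ forces escape. For $\kappa<0$, the penalties on arm $1$ themselves promote arm $2$. ∎

By part (a), neither $1-\kappa$ nor $I$ in (4) can be improved while keeping the other. By part (b), without a margin condition an arbitrarily small fixed leak can eliminate the exponential delay.

## 4 Summary and Future Work

A leak can destroy a tail barrier, multiply its escape exponent by $1/(1-\kappa)$, or make it permanent. The quadratic program (3) identifies the exponent, which is optimal for every $\kappa\in(0,1)$.

The results have limitations. Theorem 1 drops exact flatness, but it requires log-linear policies in a finite MDP and a suitable initialization. Only Proposition 1 covers general policy classes. The constants are not optimized, and we do not claim that (4) is tight in every instance. Like (1), our analysis concerns plain gradient steps at a fixed risk level. Zero margins, neural policies, Adam and soft-risk schedules remain for future work.

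## References

- I. Greenberg, Y. Chow, M. Ghavamzadeh, S. Mannor. Efficient risk-averse reinforcement learning. NeurIPS, 2022.
- Y. He, K. Li, Q. Li, L. Jiang. Solvable yet lost: a sharp theory of learning from binary rewards. arXiv:2612.42525, 2026.
- A. Huang, L. Leqi, Z. Lipton, K. Azizzadenesheli. On the convergence and optimality of policy gradient for Markov coherent risk. arXiv:2103.02827, 2021.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
- Y. Luo, E. Delage. Boosting CVaR policy optimization with quantile gradients. arXiv:2601.22100, 2026.
- Y. Luo, Y. Pan, H. Wang, P. Torr, P. Poupart. A simple mixture policy parameterization for improving sample efficiency of CVaR optimization. RLC, 2024.
- H. Mead, C. Costen, B. Lacerda, N. Hawes. Return capping: sample-efficient CVaR policy gradient optimisation. ICML, 2025.
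- M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. AISTATS, 2019.
- Y. Ren, D. Sutherland. Learning dynamics of LLM finetuning. ICLR, 2025.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- A. Tamar, Y. Glassner, S. Mannor. Optimizing the CVaR via sampling. AAAI, 2015.

## A Small Leaks: Proof of Proposition 1

(a) As observed by Greenberg et al., all the weights in (2) vanish before $T_{\rm see}$, so the policy is constant. A batch has $\hat q_m\le q$ exactly when at least $k$ of its returns equal $q$. This gives the identity. The inequality follows from the union bound and Chernoff's bound, since $k-1<\alpha N$.

(b) Call step $m$ *good* if $m\le T_{\rm see}$ and the earlier batches contain at most $bN$ returns below $q$ in total. This property is determined by the past. At a good step, only those episodes have received any weight, so

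$$\|\theta_m-\theta_0\|\le\eta Gb/\alpha=G^{-1}\log(\beta/\beta').$$

The likelihood ratio of any trajectory under $\theta_m$ and $\theta_0$ therefore lies in $[\beta'/\beta,\beta/\beta']$. Hence $P_{\theta_m}(R\le q)\ge\beta'$ and $P_{\theta_m}(R<q)\le\delta\beta/\beta'$.

If $T_{\rm see}<n$, one of two events occurs. The first is that some good step $m<n$ has $\hat q_m>q$, which has probability at most $ne^{-NI(\beta')}$. The second is that the good steps $m<n$ contain more than $bN$ returns below $q$. That count is dominated by a binomial variable with mean at most $\mu=nN\delta\beta/\beta'$. Chernoff's bound $(e\mu/bN)^{bN}$ gives the second term. ∎

## B Max-Margin Tracking: Two Lemmas

Let $G=1+2H\max\|u(s,a)\|$. Let $W(p)\in(0,1]$ be the product of the initial and transition probabilities along $p$. The softmax formula gives

$$P_\theta(p)=\frac{W(p)\,e^{-\langle\theta,v(p)\rangle}}{\prod_h(1+\varepsilon_\theta(s_h))},\qquad g_\theta(p)=v(p)-\sum_h\sum_a\pi_\theta(a|s_h)\,u(s_h,a).\tag{5}$$

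Consequently $\|u\|,\|v\|,\|g_\theta\|\le G$, and

$$\|g_\theta(p)-v(p)\|\le G\max_{s\in p}\varepsilon_\theta(s).\tag{6}$$

Put $\ell_{m,i}=(\eta/\alpha)(q-R_{m,i})^+$, and define $\xi_m$ by

$$\theta_{m+1}-\theta_m=\frac1N\sum_i\ell_{m,i}\,g_{\theta_m}(\tau_{m,i})+\xi_m.$$

Then $\xi_m=0$ whenever $\hat q_m=q$.

Fix $L\ge0$, and set $t_m=e^L+m$, $\lambda_m=\log t_m$ and $r_m=\theta_m-\lambda_mw$. Step $m$ is *regular* if every losing path $p$ satisfies at least one of the following:

- **(R1)** $(1+\|r_m\|)\,\varepsilon_{\theta_m}(s)\le1$ for all states $s$ on $p$.
- **(R2)** $p$ is not tight, and $(1+\|r_m\|)\,P_{\theta_m}(p)\le1/t_m$.

Let $\sigma$ be the first step that is not regular.

**Lemma 1 (Tracking).** There is a constant $C_1$, independent of $L$, $\theta_0$, $N$ and $K$, with the following property. For every $K>0$, with probability at least $1-2e^{-NK}$, all finite $m\le\sigma$ satisfy

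$$\|r_m\|\le\|r_0\|+C_1\big(1+\sqrt{\lambda_m}\big)+K+\sum_{j<m}\|\xi_j\|.$$

*Proof.* For $Q\ge1$, let $\psi(r)=\sqrt{Q^2+\|r\|^2}$. This function is $1$-Lipschitz. By concavity of the square root,

$$\psi(r+D)\le\psi(r)+\frac{\langle r,D\rangle+\|D\|^2/2}{\psi(r)}.$$

Condition on the past at a regular step, and drop the index $m$. Let $\Delta\lambda=\lambda_{m+1}-\lambda_m$, which lies in $[1/(2t),1/t]$. Take $D=\frac1N\sum_i\ell_ig(p_i)-w\Delta\lambda$, where $p_i$ is the path of the $i$-th trajectory. With $B=\eta G^2/\alpha$, we have

$$\|D\|^2/2\le\frac BN\sum_i\ell_i+\|w\|^2\Delta\lambda.$$

Therefore $\psi(r_{m+1})\le\psi(r_m)+X_m+\|\xi_m\|$, where

$$X_m=\frac1N\sum_i\ell_if(p_i)+\Delta\lambda\,\frac{\|w\|^2-\langle r,w\rangle}{\psi(r)},\qquad f(p)=\frac{\langle r,g(p)\rangle+B}{\psi(r)}.$$

*Exponential moment.* Let $\chi(z)=(e^z-1)/z$, with $\chi(0)=1$. For a losing path, let $h_p=\mathbb E[\ell\,\chi(\ell f(p))\mid p]$. We have $|f|\le G+B$, $0\le\ell\le\eta/\alpha$ and $\mathbb E[\ell\mid p]>0$, so $c\le h_p\le C$. On other paths $\ell=0$ almost surely.

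Independence and $\log(1+z)\le z$ now give $\log\mathbb E\,e^{NX_m}\le N\Gamma/\psi(r)$, where

$$\Gamma=\|w\|^2\Delta\lambda+\sum_{p\text{ losing}}\Big[P_\theta(p)\,h_p\,\big(\langle r,g(p)\rangle+B\big)-\mu_p\,y_p\,\Delta\lambda\Big].$$

Here $y_p=\langle r,v(p)\rangle$, and $\mu_p=0$ if $p$ is not tight.

*Drift.* We show that each bracket is at most $C\Delta\lambda$. Under (R2) this is immediate. Under (R1), inequality (6) gives $\langle r,g(p)\rangle+B\le y_p+B'$ with $B'=B+G$, and (5) gives $P_\theta(p)\le e^{-y_p}/t$. If $p$ is not tight, the bracket is thus at most $Ce^{-y_p}(y_p+B')^+/t\le C\Delta\lambda$.

If $p$ is tight, then also $P_\theta(p)\ge W(p)2^{-H}e^{-y_p}/t$. The bracket is at most

$$\Delta\lambda\,\big[b_p\,e^{-y_p}(y_p+B')-\mu_p\,y_p\big]\qquad\text{for some } b_p\in[c,C].$$

The expression in square brackets is bounded above, uniformly over $y_p\in\mathbb R$. For $y_p\ge-B'$, both of its terms are bounded above. For $y_p<-B'$, the first term is negative and grows exponentially in magnitude, while the second grows linearly. Hence $\Gamma\le C_2\Delta\lambda$, with $C_2>0$ independent of $Q$.

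*Maximal inequality.* It follows that $\exp\big(N\sum_{j<m\wedge\sigma}(X_j-C_2\Delta\lambda_j/Q)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-Nx}$, all $m\le\sigma$ satisfy

$$\|r_m\|\le Q+\|r_0\|+C_2\lambda_m/Q+x+\sum_{j<m}\|\xi_j\|.$$

Apply this with $Q=2^i$ and $x=K+i$, for every integer $i\ge0$. The total failure probability is at most $2e^{-NK}$. For each $m$, use the smallest $i$ with $2^i\ge\sqrt{\lambda_m}$. It satisfies $i\le2^i\le1+2\sqrt{\lambda_m}$, which gives the claim. ∎

Let $\varepsilon^\circ(\theta)$ be the maximum of $\varepsilon_\theta(s)$ over the visited states.

**Lemma 2 (Quantile errors).** For every $0<K<I$ there is $\bar\varepsilon\in(0,1]$ such that $\varepsilon^\circ(\theta)\le\bar\varepsilon$ implies $P_\theta(R\le q)\ge\alpha$. Moreover, for every $z\ge0$ there are $C$ and $N_0$ such that, for $N\ge N_0$, a batch drawn at any such $\theta$ satisfies

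$$\mathbb P(\hat q\ne q)\le C\big(e^{-NI}+(\varepsilon^\circ)^ze^{-NK}\big),\qquad\mathbb E\|\xi\|\le C\varepsilon^\circ\big(e^{-NI}+(\varepsilon^\circ)^ze^{-NK}\big).$$

*Proof.* The first deviation of an episode occurs at a visited state. An episode therefore deviates with probability at most $H\varepsilon^\circ$. By (5) and (6),

$$P_\theta(R<q)\le H\varepsilon^\circ,\qquad F:=P_\theta(R\le q)\ge\beta(1-H\varepsilon^\circ),\qquad\mathbb E\|g\|\le G(H+1)\varepsilon^\circ.$$

Conditionally on any single trajectory of the batch, the event $\hat q\ne q$ has probability at most

$$\Pi=\mathbb P\big(\mathrm{Bin}(N-1,F)\le k-1\big)+\mathbb P\big(\mathrm{Bin}(N-1,H\varepsilon^\circ)\ge k-1\big).$$

Since $\|\xi\|\le\frac{\eta}{\alpha N}\mathbf 1_{\hat q\ne q}\sum_i\|g(\tau_i)\|$, we get $\mathbb E\|\xi\|\le C\varepsilon^\circ\Pi$. It remains to bound $\Pi$.

Let $\bar\alpha=\min(\alpha,1-\alpha)/2$. Choose $\bar\varepsilon$ so that $\beta(1-H\bar\varepsilon)\ge\alpha$ and $2(H\bar\varepsilon)^{\bar\alpha/2}\le e^{-K}$. For large $N$, a union bound over subsets shows that the second term of $\Pi$ is at most

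$$2^N(H\varepsilon^\circ)^{\bar\alpha N}\le e^{-NK}(H\varepsilon^\circ)^z.$$

If $\beta=1$, the same bound holds for the first term, because $1-F\le H\varepsilon^\circ$.

If $\beta<1$, let $\zeta>0$ be the Chernoff parameter for which $e^{\zeta\alpha}(1-\beta+\beta e^{-\zeta})=e^{-I}$. The first term is at most

$$e^{\zeta\alpha N}(1-F+Fe^{-\zeta})^{N-1}\le e^\zeta\exp\big(-NI+e^\zeta HN\varepsilon^\circ\big).$$

Decrease $\bar\varepsilon$ so that $e^\zeta H\bar\varepsilon\le(I-K)/2$. If $N\varepsilon^\circ\le1$, the last bound is at most $Ce^{-NI}$. Otherwise it is at most $e^\zeta e^{-N(I+K)/2}(N\varepsilon^\circ)^z\le C(\varepsilon^\circ)^ze^{-NK}$. ∎

In Proposition 2 and Theorem 1, the finitely many $N<N_0$ are covered by enlarging $C$.

## C Acute Features: Proof of Proposition 2

Write $\varepsilon_0=\varepsilon(\theta_0)$, take $L=0$, and work on the event of Lemma 1. For small enough $c_1$, we prove the following by induction on $m\le n$. If $\hat q_j=q$ for all $j<m$, then step $m$ is regular, $\varepsilon(\theta_m)\le2\varepsilon_0\le\bar\varepsilon$, and

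$$\|\theta_m-w\log(m+1)\|\le\|\theta_0\|+C_1\big(1+\sqrt{\log(m+1)}\big)+K.\tag{7}$$

The earlier steps are regular and have $\xi_j=0$, so Lemma 1 gives (7). In particular,

$$1+\|r_m\|+\|\theta_m-\theta_0\|\le C(1+\|\theta_0\|+\log n)\le Cc_1/\varepsilon_0.\tag{8}$$

Let $\Omega=\sum_{j<m}\sum_i\omega_{j,i}$. By (6) and the induction hypothesis,

$$\theta_m-\theta_0=\sum_{j<m}\sum_i\omega_{j,i}\,v(p_{j,i})+E,\qquad\|E\|\le2G\varepsilon_0\Omega.$$

Almost surely, every path with positive weight is losing, and so contains a deviation. For small $c_1$ this gives

$$\langle\theta_m-\theta_0,\theta^\circ\rangle\ge\Omega\,(1-2G\varepsilon_0\|\theta^\circ\|)\ge\Omega/2.$$

Together with (8), we obtain $\|E\|\le Cc_1$. By acuteness, every deviation vector $u$ then satisfies

$$\langle\theta_m-\theta_0,u\rangle\ge-G\|E\|\ge-\log2.$$

Hence $\varepsilon(\theta_m)\le2\varepsilon_0$. By (8), condition (R1) holds for all paths, which completes the induction.

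On this event, the first step $m<n$ with $\hat q_m\ne q$, if there is one, has $\varepsilon^\circ(\theta_m)\le\bar\varepsilon$. Lemma 2 with $z=0$ bounds the probability of such a step by $Cne^{-NK}$. So with probability at least $1-Cne^{-NK}$, we have $\hat q_m=q$ for all $m<n$, inequality (7) holds for all $m\le n$, and $T_{\rm esc}>n$. ∎

## D Self-Reinforcing Blindness: Proofs of Theorem 1 and Corollary 1

### D.1 Condition (I)

Call a state *critical* if it is visited or lies on a tight path. Choose $\gamma\in(0,1]$ such that

- $\langle w,u(s,a)\rangle\ge\gamma$ for all deviations at critical states, and
- $\langle w,v(p)\rangle\ge1+\gamma$ for all losing paths that are not tight.

Set $\rho=\gamma/(4G)$, and let $|A|$ be the number of actions. Choose $L_0$ so that all $\lambda\ge L_0$ satisfy

$$C_1(1+\sqrt\lambda)+K+1\le\rho\lambda,\qquad|A|(1+2\rho\lambda)e^{-\gamma\lambda/2}\le\bar\varepsilon.$$

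From here on, constants may depend on an upper bound on $L$. This is allowed, since $\|w\|\ge1/G$ and condition (I) imply $L\le2G\|\theta_0\|$.

Define

$$\nu=\inf\big\{m:\ \|r_m\|>\rho L+C_1(1+\sqrt{\lambda_m})+K+1\big\}.$$

For $m<\nu$ we have $\|r_m\|\le2\rho\lambda_m$. It follows that $\varepsilon_{\theta_m}(s)\le|A|t_m^{-\gamma/2}$ at critical states, and that $P_{\theta_m}(p)\le t_m^{-1-\gamma/2}$ for losing paths that are not tight. Thus step $m$ is regular and $\varepsilon^\circ(\theta_m)\le\bar\varepsilon$. We conclude that $\nu\le\sigma$ and $\nu\le T_{\rm esc}$.

For $m<\nu$ we also have the sharper estimate

$$\varepsilon^\circ(\theta_m)\le|A|\,t_m^{-\kappa}e^{G\|r_m\|}\le Ct_m^{-\kappa}e^{C\sqrt{\lambda_m}}.\tag{9}$$

On the event of Lemma 1, $\nu\le n$ forces $\sum_{m<\nu}\|\xi_m\|>1$. Apply Markov's inequality, and then Lemma 2 with $z=4/\gamma$:

$$\begin{aligned}\mathbb P(\nu\le n)&\le2e^{-NK}+\sum_{m<n}\mathbb E\big[\|\xi_m\|\mathbf 1_{m<\nu}\big]\\&\le2e^{-NK}+C\sum_{m<n}\Big(t_m^{-\kappa}e^{C\sqrt{\lambda_m}}e^{-NI}+t_m^{-2}e^{-NK}\Big).\end{aligned}$$

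For $m<n$ we have $t_m\ge m+1$ and $\lambda_m\le L+\log n$. Summing gives (4). When $\kappa=1$, the extra factor $1+\log n$ is absorbed into $Ce^{C\sqrt{\log n}}$.

If $\beta=1$, then $e^{-NI}=0$. Letting $n\to\infty$ gives $\mathbb P(\nu<\infty)\le Ce^{-NK}$. Lemma 2 also gives

$$\mathbb P(\exists m<\nu:\hat q_m\ne q)\le Ce^{-NK}\sum_mt_m^{-2}\le Ce^{-NK}.$$

Outside these two events, $T_{\rm see}=T_{\rm esc}=\infty$. The decay claim follows from (9) and $P_{\theta_m}(R>q)\le H\varepsilon^\circ(\theta_m)$.

### D.2 Condition (II)

Choose $C_3$, independent of $\theta_0$, such that every $L\ge C_3(1+\|\theta_0\|)$ satisfies

$$L\ge L_0\qquad\text{and}\qquad\|\theta_0\|+C_1(1+\sqrt L)+K\le\rho L.$$

Let $n_1$ be the least integer with $L:=\log(n_1+1)\ge C_3(1+\|\theta_0\|)$. With $c_0=c_1/(1+C_3)$, Appendix C applies with $n=n_1$.

Except with probability $Cn_1e^{-NK}$, we then have $T_{\rm see}\ge n_1$ and $T_{\rm esc}>n_1$, and by (7) the parameter $\theta_{n_1}$ satisfies condition (I). Restart the process at step $n_1$ and apply Section D.1. Since $n_1$ and $L$ are bounded in terms of $\|\theta_0\|$, Theorem 1 follows. ∎

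### D.3 Bandits

Let $\mathbf e_a$ be the coordinate vectors, and let $\mathcal H$ be the set of the $M$ losing arms. The vector $w=\frac1{M+1}\sum_{a\in\mathcal H}(\mathbf e_0-\mathbf e_a)$ satisfies the KKT conditions of (3). The barrier is therefore self-reinforcing with $\kappa\ge M/(M+1)$. Fix any $K\in(0,I)$. It suffices to reach condition (II) in a bounded number of steps, all with $\hat q_m=q$.

Let $x_a=\theta(0)-\theta(a)$ for $a\ne0$. Consider a step with $\hat q_m=q$ and total weight $\omega$, of which $\omega^{(a)}$ falls on arm $a$. Arm $0$ receives no weight, so

$$\Delta x_a=\omega\,(\pi(0)-\pi(a))+\omega^{(a)}.$$

Along such steps, induction shows that every $x_a$ is nondecreasing, and hence so is $\pi(0)$. Thus $\pi(0)-\pi(a)=\pi(0)(1-e^{-x_a})\ge c$. After a cumulative weight $\Omega$, each $x_a$ has increased by between $c\Omega$ and $2\Omega$, and $\|\theta\|\le\|\theta_0\|+2\Omega$. So condition (II) holds once $\Omega$ exceeds a constant $\Omega_*$.

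Until then, every arm has probability at least $c$, so $\mathbb E(q-R)^+\ge c$. Moreover,

$$P_\theta(R<q)\le\max_aP(R<q\mid a)<\alpha<\beta\pi_{\theta_0}(0)\le P_\theta(R\le q).$$

By Hoeffding's inequality, each such step has $\hat q_m=q$ and $\omega\ge c$, except with probability $Ce^{-cN}$. A bounded number of steps therefore reaches condition (II), with bounded $\|\theta\|$ and without escape. Theorem 1 completes the proof. ∎

## E Tightness: Proof of Theorem 2

Constants here may depend on $L$. Write $T=T_{\rm esc}$, $x=\langle\theta,u_1\rangle$, $y=\langle\theta,u_2\rangle$ and $d=x-y$. The arm probabilities are $(\pi_0,\pi_1,\pi_2)\propto(1,e^{-x},e^{-y})$.

Let $\omega\le\eta$ be the total weight of a batch, and let $\omega'$ be the part that falls on arm $1$. Arm $2$ never receives weight, so $\Delta\theta=\omega'u_1-\omega(\pi_1u_1+\pi_2u_2)$. This gives

$$\begin{aligned}\Delta x&=\omega'-\omega(\pi_1+\kappa\pi_2),&\Delta y&=\kappa\omega'-\omega(\kappa\pi_1+\pi_2),\\ \Delta d&=(1-\kappa)\big(\omega'+\omega(\pi_2-\pi_1)\big),\qquad&\Delta(y-\kappa x)&=-(1-\kappa^2)\,\omega\pi_2.\end{aligned}\tag{10}$$

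Since $\pi_1=e^{-d}\pi_2$ and $d_0=L$, the sequence $d_m$ is nondecreasing.

Take $L$ with $e^{-L}\le\alpha/(2\beta)$. We have $F:=P_\theta(R\le1/2)=\beta(1-\pi_2)$, and $1-\pi_2\le e^y+e^{-d}$. Hence

$$\alpha\le F\le\beta\quad\text{and}\quad y_m\ge\log\frac\alpha{2\beta}\qquad\text{for }m<T.\tag{11}$$

### E.1 Positive Margin

Fix $\zeta\in(0,I)$.

*Lower bound.* The features are acute, $\varepsilon(\theta_0)\le2e^{-L}$, and $\|\theta_0\|$ is proportional to $L$. So condition (II) holds with $K=I/2$ for large $L$. By (4),

$$\mathbb P\big(T\le e^{N(I-\zeta)/(1-\kappa)}\big)\to0.$$

*Upper bound.* Let $n=\lceil e^{N(I+\zeta)/(1-\kappa)}\rceil$ and $\nu=\inf\{m:x_m>\log(Nn)\}$. By (10), $\Delta x\le\omega'\le\eta$, so

$$\max_{m\le n}e^{x_m}\le e^{x_0}+e^\eta\sum_{m<n}e^{x_m}\omega'_m.$$

Given the past, $\mathbb E\,\omega'_m\le(\eta/\alpha)e^{-x_m}$. The right side thus has expectation at most $Cn$, and $\mathbb P(\nu\le n)\le C/N$.

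Let $U_m=\sum_{j<m}\omega_j\,\pi_{\theta_j}(2)$. For $m<\nu$, (10) gives

$$y_m\le\kappa\log(Nn)+C-(1-\kappa^2)U_m.$$

Combining this with (11), every $m<T\wedge\nu$ satisfies

$$U_m\le CN\qquad\text{and}\qquad\pi_2\ge\frac1{e^{y_m}+2}\ge c(Nn)^{-\kappa}.$$

At such a step, let $Y\sim\mathrm{Bin}(N,F)$ count the returns that are at most $1/2$. If $Y\le k-1$, then $\hat q=1$ and $\omega\ge\eta Y/(2\alpha N)$. Given the past,

$$\mathbb E\,\omega\ge\frac{\eta F}{2\alpha}\,\mathbb P\big(\mathrm{Bin}(N-1,F)\le k-2\big)\ge\frac\eta2\,\mathbb P\big(\mathrm{Bin}(N-1,\beta)\le k-2\big)=e^{-NI+o(N)},$$

by (11) and Stirling's formula.

Let $S=T\wedge\nu\wedge n$. The increments of $U$ are at most $\eta$, so

$$CN+\eta\ \ge\ \mathbb E\,U_S\ \ge\ c(Nn)^{-\kappa}e^{-NI+o(N)}\,\mathbb E S.$$

Therefore $\mathbb ES/n\le n^{\kappa-1}e^{NI+o(N)}\le e^{-\zeta N+o(N)}$. Finally, $\mathbb P(T>n)\le\mathbb P(\nu\le n)+\mathbb ES/n\to0$. Since $\zeta$ was arbitrary, part (a) follows.

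### E.2 Negative Margin

Since $\pi_1\le\pi_2/2$, (10) gives

$$-\Delta y\ge|\kappa|\omega'+\omega\pi_2/2\ge|\kappa|\,\Delta d/4.$$

Together with (11), this keeps $y$ and $d$ in a bounded range before $T$, independently of $N$. So $\pi_1\ge c$ before $T$.

An episode returns $0$ with probability $\beta\pi_1\in[c,\alpha/2]$. It then has weight at least $\eta/(2\alpha N)$, provided that at most $k-2$ other episodes return $0$. For large $N$, that condition holds with probability at least $1/2$. Hence $\mathbb E\,\omega'\ge c$ given the past.

Thus $y$ has conditional drift at most $-c$ before $T$. By (11) and $|\Delta y|\le2\eta$, we have $y_{T\wedge n}\ge\log(\alpha/2\beta)-2\eta$. It follows that $\mathbb E[T\wedge n]\le C$ for all $n$, which proves part (b). ∎
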